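\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Adj}{\mathrm{Adj}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\eps}{\epsilon}

\title{Covering the Pareto Front in Stochastic Multi-Objective Bandits:\\ Minimax Regret and Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-objective multi-armed bandit (MO-MAB), a learner may be asked to represent the whole Pareto front while avoiding dominated arms. Davoodi and Maghsudi measured these two goals by the coverage-regret and the cumulative adjustment-regret. For $n$ arms and $T$ rounds, they stated a regret bound of $O(T^{2/3}(n\log T)^{1/3})$ in exponential time, with a further factor $\log n$ in polynomial time. We show that the minimax regret for $D\ge2$ objectives is $\Theta(\min\{T,\,T^{2/3}(n\log D)^{1/3}\})$, and we attain it in polynomial time. If at least $k_0\le n/2$ arms are known to be Pareto-optimal, the optimal rate improves by a factor $k_0^{1/3}$, up to a power of $\log k_0$. We also show that the earlier algorithm has linear worst-case regret, and that for efficient Pareto-optimal arms every algorithm has regret $\Omega((nT)^{2/3})$ on long horizons.
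\end{abstract}

\section{Introduction}
When the arms of a bandit return vectors of rewards, there is usually no single best arm. Its place is taken by the set $\A^*$ of Pareto-optimal (PO) arms, each of which offers its own compromise between the objectives. A learner that serves users with unknown preferences should keep all these compromises available, and it should spend few pulls on arms that could be improved at no loss.

Davoodi and Maghsudi \cite{DM} turned this requirement into a regret metric. The learner pulls a set of arms in each round. The \emph{coverage-regret} measures how far the pulled sets fall short of each PO arm. The \emph{cumulative adjustment-regret} charges every pulled arm the least amount that must be added to all its objectives for it to weakly dominate some PO arm. With $k=|\A^*|$, an algorithm has regret $R$ if the first quantity is at most $R$ and the second is at most $kR$. The main result stated in \cite{DM} is $R=O(T^{2/3}(n\log T)^{1/3})$ for $n,D<T$. It uses an exact minimum set cover, and its polynomial-time version loses a factor $\log n$. No lower bound is given there.

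We determine the optimal regret up to an absolute constant. Our contributions are the following.
\begin{itemize}
\item We give a polynomial-time algorithm with $R=O(T^{2/3}(n\log D)^{1/3})$, which needs no knowledge of $k$ and no gap assumption (Theorem~\ref{thm:main}). A matching lower bound holds for all $n,D\ge2$ and $T\ge n\log D$ (Theorem~\ref{thm:lower}).
\item We improve the dependence on $k$ by polynomial factors. For $T\ge k^3n\log D$, the factor $k$ in the adjustment-regret drops to a power of $\log k$ (Theorem~\ref{thm:adj}). Given a lower bound $k_0$ on $k$, the algorithm achieves $R=O(T^{2/3}(n\log D/k_0)^{1/3}\log^4(2k_0))$. For $k_0\le n/2$ this is optimal up to the last factor.
\item We show that the algorithm of \cite{DM} has linear worst-case regret, so these results cannot come from tuning it (Proposition~\ref{prop:counter}). We also show that no algorithm attains the bound stated in \cite{DM} for efficient Pareto-optimal (EPO) arms (Theorem~\ref{thm:epo}).
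\end{itemize}

\section{Related Work}
Drugan and Now\'e \cite{DN} introduced Pareto regret, which charges an arm the uniform increase that makes it non-dominated. Xu and Klabjan \cite{XK} studied this metric in stochastic and adversarial settings. Guan and Xu \cite{GX} showed that, in the stochastic setting, its optimal order is that of the easiest single objective. Pareto regret does not ask the learner to cover the front.

Davoodi and Maghsudi \cite{DM} is the work closest to ours, and we know of no later improvement for their metric. All our references to its contents concern the arXiv version. Other recent papers address the whole front through different criteria. Gutowski et al.\ \cite{GCLL} bounded an approximate hypervolume regret for slates of fixed size. Xu \cite{Xu} obtained balanced sampling of the PO arms when the Pareto set is stable under perturbation. Elahi et al.\ \cite{EKG} bounded the Bayesian number of dominated pulls under separation assumptions.

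Auer et al.\ \cite{ACOD} and Kone et al.\ \cite{KKR} studied the identification of the Pareto set and of approximate covers of it. Our distance $\ell$ is the positive part of their quantity $\mathrm M(i,j)$. Their relaxed criteria accept an arm that is nearly non-dominated, although such an arm can have a large adjustment. An example is $(\frac12,0)$ in the presence of $(\frac12,1)$.

Several of our tools have earlier sources. Covering in the distance $\ell$ is an asymmetric $k$-center problem, and the rule \textsc{Cover} uses Archer's idea \cite{Archer} of greedily covering the fractional centers of a linear program. The rule \textsc{Climb} uses a halving argument in the spirit of region growing \cite{LR}. Even-Dar et al.\ \cite{EMM} introduced successive elimination, which we use for screening, and median elimination, which avoids a union bound over arms when one seeks a maximum. Our procedure \textsc{Estimate} avoids that union bound for general selection rules. Its random stopping time is the usual conversion from cumulative to simple regret \cite{BMS}. In the lower bound, the exponent $2/3$ arises because information must be paid for, as in partial monitoring \cite{CLS}, and the factor $\log D$ comes from the standard second-moment method for mixtures.

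\section{Analysis of the Set-Cover Algorithm Used in the Literature}\label{sec:counter}
The algorithm of \cite{DM} pulls all arms for $T'=o(T)$ rounds and fixes a confidence radius $r=o(1)$. In terms of empirical means, it removes an arm $x$ if some arm weakly dominates $x+2r$, and it lets $x$ \emph{cover} $y$ if $x+2r$ weakly dominates $y$. It then commits to a minimum or greedy cover of the remaining arms. The proof of \cite[Theorem 3]{DM} treats covering as transitive. This fails, because the shift $2r$ is spent once in each step, and the failure affects the conclusion.

\begin{proposition}\label{prop:counter}
For every sufficiently large $T$, there is an instance with $n=6$ and $D=3$ on which both versions of this algorithm have cumulative adjustment-regret at least $(T-T')/48$.
\end{proposition}

\begin{proof}
Take $T$ so large that $2r\le\frac14$, and use the means
\begin{align*}
p_0&=(\tfrac12-2r,1,1), & p_1&=(\tfrac12,1,0), & p_2&=(\tfrac12,0,1),\\
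c_0&=(\tfrac12-2r,\tfrac12,\tfrac12), & c_1&=(\tfrac12,\tfrac12,0), & c_2&=(\tfrac12,0,\tfrac12).
\end{align*}
The PO arms are $p_0,p_1,p_2$, and the adjustment of $c_0$ is $\frac12$. The first objective of each $c_i$ carries independent noise, uniform on $[-\frac14,\frac14]$. All other rewards are deterministic. Let $\xi_i$ be the average noise of $c_i$. By symmetry, with probability $\frac18\cdot\frac13$ all three $\xi_i$ are positive and $\xi_0$ is the largest. Assume this event.

No arm is removed. For $p_i$ this is clear. Only a PO arm could dominate $c_i+2r$ in the last two objectives, and each PO arm falls short in the first.

The arm $p_0$ is covered only by itself. It covers $p_1$ and $p_2$, but neither $c_1$ nor $c_2$. The only arm that covers both $c_1$ and $c_2$ is $c_0$. Hence $\{p_0,c_0\}$ is the unique minimum cover. The greedy method also returns it: these two arms are the only ones that cover three or more arms, and once one is chosen, only the other covers everything left. So $c_0$ is pulled in all of the last $T-T'$ rounds.
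\end{proof}

A small cover can therefore contain arms that are far from the front. Our algorithm starts from a small cover and then moves its members toward the front, in steps short enough to preserve coverage.

\section{Multi-Objective Multi-Armed Bandits}
\subsection{Domination and Distance Between Arms}
There is a set $\A$ of $n\ge2$ arms, and there are $D\ge2$ objectives. A pull of arm $a$ returns a vector in $[0,1]^D$ from a fixed distribution with mean $\mu(a)$. Different pulls are independent, while the coordinates of one pull may be dependent. In round $t\le T$, the learner pulls a nonempty set $A^t\subseteq\A$ and observes the rewards of its members.

Arm $b$ \emph{weakly dominates} $a$ if $\mu_d(b)\ge\mu_d(a)$ for all $d$, and \emph{dominates} $a$ if also $\mu(b)\ne\mu(a)$. The set $\A^*$ consists of the arms that are not dominated, and $k=|\A^*|$. Distinct PO arms may have equal means. For each arm $a$, fix a PO arm $p(a)$ that weakly dominates it. A PO arm is an \emph{EPO arm} if no convex combination of the other PO arms weakly dominates it.

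The amount by which $b$ must be raised to weakly dominate $a$ is
\[
\ell(a,b)=\max_{d}\,(\mu_d(a)-\mu_d(b))_+\in[0,1].
\]
This function is not symmetric, but it satisfies the triangle inequality, and $\ell(a,p(a))=0$. If an argument of $\ell$ is a set, we take the minimum over that set. Define
\[
\Delta(a)=\ell(\A^*,a),\qquad \Delta(B)=\max_{b\in B}\Delta(b),\qquad
\cov(B)=\max_{a\in\A}\ell(a,B)=\max_{a\in\A^*}\ell(a,B).
\]
The triangle inequality gives
\begin{equation}\label{eq:tri}
\Delta(a)\le\Delta(B)+\ell(B,a),\qquad \cov(B')\le\cov(B)+\max_{b\in B}\ell(b,B').
\end{equation}

A \emph{table} on $S\subseteq\A$ is a family $z=(z_a)_{a\in S}$ of estimates of the means. We write $e_a=\|z_a-\mu(a)\|_\infty$, and we write $\ell_z$ for $\ell$ computed from $z$. Then $\ell_z$ also satisfies the triangle inequality, and
\begin{equation}\label{eq:lip}
|\ell_z(a,b)-\ell(a,b)|\le e_a+e_b .
\end{equation}

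\subsection{Definition of Regret}
We use the metric of \cite{DM}. The coverage-regret and the cumulative adjustment-regret are
\[
\Cov=\max_{a^*\in\A^*}\ \inf_{(a^t)}\ \max_{d}\ \E\sum_{t=1}^T\bigl(\mu_d(a^*)-\mu_d(a^t)\bigr),
\qquad
\Adj=\E\sum_{t=1}^T\sum_{a\in A^t}\Delta(a),
\]
where the infimum is over random selections $a^t\in A^t$. The \emph{regret} is $R=\max\{\Cov,\Adj/k\}$.

Our lower bounds concern $\Cov$. Our upper bounds hold for the larger quantity
\[
\Cov^+=\E\sum_{t=1}^T\cov(A^t)\ \ge\ \Cov ,
\]
which takes the worst PO arm and the worst objective separately in every round.

Throughout, $\log$ has base $2$ and $L=\log D\ge1$. The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

\section{A Minimax-Optimal Multi-Objective Multi-Armed Bandits Algorithm}
The algorithm has three phases. The \emph{covering phase} finds a set of roughly $k\log k$ arms that covers the front. The \emph{refinement phase} repeatedly replaces each of these arms by a nearby arm with small adjustment. The \emph{exploitation phase} pulls the resulting set.

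\medskip\noindent\textbf{Estimation.}
Let $0<r\le1$, and let $K=2^\kappa$ with an integer $\kappa\ge1$. Put
\[
s(r,K)=\bigl\lceil 2r^{-2}\ln(2DK^6)\bigr\rceil .
\]
An arm is \emph{clean} at radius $r$ if $e_a\le r$. Making all arms clean would cost a factor $\log n$ in the number of pulls. We therefore resample only the arms on which a decision relies. A \emph{rule} is a randomized map from a table on $S$ to an answer and a nonempty set $W\subseteq S$ of at most $K^3$ \emph{witnesses}. Every call below uses fresh rewards, and every evaluation of a rule uses fresh randomness.

\begin{algorithm}[H]
\caption{\textsc{Estimate}$(S,r,K,F)$ for a rule $F$}
\begin{algorithmic}[1]
\STATE Set $s=s(r,K)$ and $N=\lceil n/K^2\rceil$, and draw $I$ uniformly from $\{1,\dots,N\}$
\STATE Pull $S$ for $s$ rounds, and let $z$ be the table of average rewards
\FOR{$I-1$ iterations}
\STATE Evaluate $F(z)$ and choose one of its witnesses $w$ uniformly at random
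\STATE Pull $w$ for $s$ \emph{resampling rounds}, and set $z_w$ to the average of all its batches in this call
\ENDFOR
\STATE Evaluate $F(z)$ once more and \textbf{return} its answer
\end{algorithmic}
\end{algorithm}

A call has fewer than $ns/K^2$ resampling rounds.

\medskip\noindent\textbf{Rules.}
For a table $z$ on $S$, let $\Gamma_q(u)=\{c\in S:\ell_z(u,c)\le2rq\}$. For weights $x$, write $x(V)=\sum_{c\in V}x_c$. Given a nonempty $U\subseteq S$, consider the dual linear programs
\begin{align*}
\tau&=\min\{x(S): x\ge0,\ x(\Gamma_1(u))\ge1\text{ for all }u\in U\}\\
&=\max\{y(U): y\ge0,\ y(\{u\in U:c\in\Gamma_1(u)\})\le1\text{ for all }c\in S\},
\end{align*}
with optimal solutions $x$ and $y$. The first is feasible because $u\in\Gamma_1(u)$. To \emph{abort} means to give the answer ``abort'' and to draw an arm $u^\circ$ from the distribution $y/\tau$. We use three rules.

\begin{itemize}
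\item \textsc{Cover}. Take $U=S=\A$. If $\tau>K$, abort with $W=\{u^\circ\}$. Otherwise start from $Q=\emptyset$ and $V=\A$. While $x(V)\ge1$, add to $Q$ an arm $c$ for which the set $\{v\in V:c\in\Gamma_1(v)\}$ has the largest $x$-weight, and remove that set from $V$. Answer $Q$, with $W=Q$.

\item \textsc{Test}$_Q$. Find an arm $a^\circ$ that maximizes $\ell_z(a,Q)$. Answer $\ell_z(a^\circ,Q)$, with $W=Q\cup\{a^\circ\}$.

\item \textsc{Climb}$_B$, for nonempty $B\subseteq S$ with $|B|\le K$. Let $\lambda=4\kappa(\kappa+1)r$ and $U=\{u\in S:\ell_z(B,u)\le\lambda\}$. If $\tau>K$, abort with $W=B\cup\{u^\circ\}$. Otherwise define a \emph{climb} from an arm $v$ as follows.
\begin{enumerate}
\item Set $u=v$ and $q=\kappa+1$.
\item While some $u'\in\Gamma_1(u)$ has $x(\Gamma_{q-1}(u'))<\frac12x(\Gamma_q(u))$, replace $(u,q)$ by $(u',q-1)$.
\item Call the final $u$ the \emph{pivot}. Draw the \emph{endpoint} from $\Gamma_q(u)$ with probabilities proportional to $x$.
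\end{enumerate}
From each $b\in B$ make $2\kappa$ successive climbs, each starting at the previous endpoint, and let $b'$ be the last endpoint. Answer $B'=\{b':b\in B\}$. The witnesses are $B$, $B'$ and all pivots.
\end{itemize}

The purpose of Step 2 is as follows. The learner cannot tell which arm of $\Gamma_1(u)$ is the PO arm $p(u)$. At a pivot this does not matter, since every candidate is close to the endpoint with probability at least $\frac12$.

\begin{algorithm}[H]
\caption{\textsc{Refine}$(B,\rho,K)$ for $0<\rho\le1$ and $|B|\le K=2^\kappa$}
\begin{algorithmic}[1]
\STATE Set $S=\A$
\FOR{$h=\lfloor\log(1/\rho)\rfloor$ \textbf{down to} $0$}
\STATE Set $\gamma_h=2^h\rho$, pull $S$ for $s(\gamma_h,2^hK)$ rounds, and let $z$ be the averages over these rounds
\STATE Remove from $S$ every arm $a$ with $\ell_z(B,a)>3\gamma_h$
\ENDFOR
\STATE Set $r=\rho/(4\kappa(\kappa+1)+2)$, so that $\rho=\lambda+2r$
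\STATE Run \textsc{Estimate}$(S,r,K,\textsc{Climb}_B)$; in its resampling rounds, also pull $B\setminus\{w\}$ and ignore those rewards
\STATE \textbf{return} $B$ if the answer is ``abort'', and the answer $B'$ otherwise
\end{algorithmic}
\end{algorithm}

The arms of $B$ are never removed from $S$, so they are pulled in every round of \textsc{Refine}. The main algorithm has a parameter $g\in[1,n]$ that trades adjustment for coverage. Its default value is $g=1$.

\begin{algorithm}[H]
\caption{The MO-MAB algorithm (interrupted after round $T$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$, $D$, $T$, $g$
\STATE Set $\eps=(nL/(gT))^{1/3}$; if $\eps>1$, pull one fixed arm in all rounds and stop
\FOR{$i=i_0,i_0+1,\dots$, where $i_0=\lceil\log(2g)\rceil$}
\STATE Set $r_i=\eps/i^2$ and $Q=\textsc{Estimate}(\A,r_i,2^i,\textsc{Cover})$
\STATE If $Q$ is not ``abort'' and $\textsc{Estimate}(\A,r_i,2^i,\textsc{Test}_Q)\le8r_i$, \emph{accept}: set $B_0=Q$ and $i^*=i$, and leave the loop
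\ENDFOR
\STATE Set $m=i^*2^{i^*}$ and $J=\lceil\frac12\log(mT/(nL))\rceil$
\FOR{$j=1$ \textbf{to} $J$}
\STATE Set $\rho_j=\min\{\eps/j^2,2^{-j}\}$, $K_j=4^{i^*+j}$ and $B_j=\textsc{Refine}(B_{j-1},\rho_j,K_j)$
\ENDFOR
\STATE Pull $B_J$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Complexity.}
Each evaluation of a rule follows at least one new round, so there are at most $T$ evaluations. An evaluation computes $\ell_z$ in $O(n^2D)$ operations and solves at most one pair of linear programs of size $n\times n$ with coefficients in $\{0,1\}$. It then makes at most $n$ greedy steps or $2\kappa n$ climbs, where $\kappa=O(T+\log n)$ in every run. Counting arithmetic operations and draws from explicit distributions as elementary, the running time is polynomial in $n$, $D$ and $T$.

\medskip
Until Theorem~\ref{thm:main}, we assume $\eps\le1$. For the analysis, we let the first two phases run to completion and append $T$ exploitation rounds. Since $\cov$ and $\Delta$ are nonnegative, this can only increase the costs that we bound. Statements about a call are conditional on the history before it.

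\begin{lemma}\label{lem:conc}
Let $\phi_a=(2e_a/r-1)_+$. Then $\mathbf 1[e_a>r]\le\phi_a$ and $e_a\le\frac r2(1+\phi_a)$. If $z_a$ is the average of $l\cdot s(r,K)$ pulls for a fixed integer $l\ge1$, then $\E\phi_a\le2^{-l}K^{-6}$.
\end{lemma}

\begin{proof}
The first two inequalities follow from the definition. Let $t=l\cdot s(r,K)$, so that $tr^2\ge2$. Hoeffding's inequality gives $P[e_a>v]\le2D\exp(-2tv^2)$. Therefore
\[
\E\phi_a\le\frac2r\int_0^\infty2D\exp\Bigl(-\frac{tr^2}2-2trv\Bigr)dv=\frac{2D}{tr^2}\exp\Bigl(-\frac{tr^2}2\Bigr)\le D(2DK^6)^{-l}\le2^{-l}K^{-6}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:est}
Consider the final table and the final witnesses $W$ of \textsc{Estimate}, for any rule. Let $a\in S$ be fixed before the call. Then
\[
P[e_a>r]\le\frac1K,\qquad \E e_a\le r,\qquad
P\Bigl[\max_{w\in W}e_w>r\Bigr]\le\frac1K,\qquad \E\max_{w\in W}e_w\le r .
\]
\end{lemma}

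\begin{proof}
Generate in advance an infinite sequence of batches of $s$ rewards for each arm. Let $\phi_{a,l}$ be the value of $\phi_a$ after $l$ batches, and let $Z_a=\sum_{l\ge1}\phi_{a,l}$. Lemma~\ref{lem:conc} gives $\E Z_a\le K^{-6}$. The final value of $\phi_a$ is at most $Z_a$, which proves the first two claims.

Now imagine that the loop runs for $N$ iterations. Let $W_i$, $w_i$ and $\phi^{(i)}$ be the witnesses, the chosen witness and the values of $\phi$ in iteration $i$, before the update. An arm receives a new batch whenever it is chosen. Hence each term $\phi_{a,l}$ occurs at most once in $\sum_i\phi^{(i)}_{w_i}$, and this sum is at most $\sum_aZ_a$.

The actual final table and witnesses are distributed as those of iteration $I$, where $I$ is independent of the imagined run. Since $w_i$ is uniform on at most $K^3$ arms,
\[
\E\sum_{w\in W}\phi_w=\frac1N\sum_{i=1}^N\E\sum_{w\in W_i}\phi^{(i)}_w\le\frac{K^3}N\,\E\sum_{i=1}^N\phi^{(i)}_{w_i}\le\frac{K^3}{N}\cdot\frac n{K^6}\le\frac1K .
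\]
The last two claims follow from the pointwise inequalities of Lemma~\ref{lem:conc}.
\end{proof}

Call an abort \emph{spurious} if $\Gamma_1(u^\circ)$ contains a PO arm. Call a climb \emph{unlucky} if its pivot $u$ satisfies $p(u)\in\Gamma_1(u)$ and its endpoint lies outside $\Gamma_\kappa(p(u))$.

\begin{lemma}\label{lem:rules}
The following statements hold for every table, with probabilities taken over the randomness of the rule.
\begin{enumerate}
\item[(a)] A spurious abort has probability at most $k/K$.
\item[(b)] If \textsc{Cover} does not abort, then $1\le|Q|\le K\log K$, and $\ell_z(a,Q)\le4r$ for all $a\in\A$.
\item[(c)] Suppose that \textsc{Climb} does not abort. Then every climb is well defined, has its pivot in $U$, and has its endpoint in $\Gamma_{\kappa+1}(v)$, where $v$ is its start. In particular, $\ell_z(b,b')\le\lambda$. Given the earlier climbs, a climb is unlucky with probability at most $\frac12$.
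\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the dual constraints, the arms $u$ for which $\Gamma_1(u)$ contains a PO arm have total $y$-weight at most $k$. An abort occurs only if $\tau>K$.

(b) Initially $x(V)=\tau\in[1,K]$. At any step,
\[
\sum_{c}x_c\,x(\{v\in V:c\in\Gamma_1(v)\})=\sum_{v\in V}x_v\,x(\Gamma_1(v))\ge x(V),
\]
so the step removes weight at least $x(V)/K$. Since $K(1-1/K)^{K\ln K}<1$, there are at most $\lceil K\ln K\rceil\le K\log K$ steps. At the end, every arm $a$ has $x(\Gamma_1(a))\ge1>x(V)$, so some $v\in\Gamma_1(a)$ lies outside $V$. Thus $\ell_z(a,Q)\le\ell_z(a,v)+\ell_z(v,Q)\le4r$.

(c) We use induction over the $2\kappa$ climbs from $b$. The current climb starts at an arm $v$ with $\ell_z(b,v)\le\lambda-2r(\kappa+1)$. After $t\le\kappa$ replacements, we have $u\in\Gamma_t(v)\subseteq U$ and $q=\kappa+1-t\ge1$, and therefore $x(\Gamma_q(u))\ge1$. This weight starts at no more than $2^\kappa$, and each replacement reduces it to less than half. So there are fewer than $\kappa$ replacements. The endpoint lies in $\Gamma_q(u)\subseteq\Gamma_{\kappa+1}(v)$, which completes the induction.

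If the pivot has $p(u)\in\Gamma_1(u)$, then $\Gamma_{q-1}(p(u))\subseteq\Gamma_q(u)$. By the stopping condition, the smaller set has at least half the weight of the larger. It is also contained in $\Gamma_\kappa(p(u))$.
\end{proof}

The three rules thus have at most $\max\{K\kappa+1,\,K(2\kappa+2)\}\le K^3$ witnesses, as required. Moreover, $|B_j|\le|B_0|\le m\le4^{i^*}$, so all calls of \textsc{Refine} are admissible.

\begin{theorem}\label{thm:cov}
The coverage-regret of Algorithm~\ref{alg:main} satisfies $\Cov\le\Cov^+\lesssim\eps T=T^{2/3}(nL/g)^{1/3}$.
\end{theorem}

\begin{proof}
In the covering phase, every round pulls all arms, except for the resampling rounds. We have
\begin{equation}\label{eq:si}
s(r_i,2^i)\lesssim Li^5/\eps^2 .
\end{equation}
So the number of resampling rounds in this phase is at most
\[
\sum_{i\ge i_0}2n4^{-i}s(r_i,2^i)\lesssim\frac{nL}{\eps^2}2^{-i_0}\le\frac{nL}{g\eps^2}=\eps T .
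\]
Each of them costs at most $1$.

Suppose that attempt $i$ tests a set $Q$, and let $a$ attain $\cov(Q)=\ell(a,Q)$. This arm is fixed before the test. If $Q$ is accepted, then \eqref{eq:lip} gives $\cov(Q)\le8r_i+e_a+\max_{w\in W}e_w$. By Lemma~\ref{lem:est}, the expectation of $\cov(Q)\mathbf 1[Q\text{ is accepted}]$ is at most $10r_i$. Summing over attempts bounds the expected value of $\cov(B_0)$ by $10\eps\sum_{i\ge1}i^{-2}$.

In a call of \textsc{Refine}, either $B$ is returned, or $\ell(b,b')\le\lambda+2\max_{w\in W}e_w$ for all $b\in B$ by Lemma~\ref{lem:rules}(c). Since $\lambda+2r=\rho$, Lemma~\ref{lem:est} gives $\E\max_{b\in B_{j-1}}\ell(b,B_j)\le\rho_j\le\eps/j^2$. By \eqref{eq:tri},
\[
\E\max_{0\le j\le J}\cov(B_j)\le11\eps\sum_{j\ge1}j^{-2}\le19\eps .
\]
Every round after the covering phase pulls a superset of some $B_j$. Such rounds therefore contribute at most $19\eps T$ to $\Cov^+$.
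\end{proof}

We turn to the adjustment-regret. The next lemma controls the length of the covering phase, and hence the size of the cover.

\begin{lemma}\label{lem:size}
For every $i\ge i_0$, we have $P[i^*>i]\le4k2^{-i}$.
\end{lemma}

\begin{proof}
Suppose that attempt $i$ is made, and write $K=2^i$ and $r=r_i$. By Lemmas~\ref{lem:est} and~\ref{lem:rules}(a), the following hold together with probability at least $1-(2k+2)/K\ge1-4k/K$. In the first call, all PO arms and all witnesses are clean, and there is no spurious abort. In the second call, if it is made, all witnesses are clean.

On this event the first call does not abort. Otherwise $u^\circ$ and $p(u^\circ)$ would be clean, so $p(u^\circ)\in\Gamma_1(u^\circ)$ by \eqref{eq:lip}, and the abort would be spurious. Lemma~\ref{lem:rules}(b), applied to the PO arms, now gives $\cov(Q)\le6r$. The second call answers at most $\ell(a^\circ,Q)+2r\le8r$, so the attempt accepts.
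\end{proof}

\begin{lemma}\label{lem:refine}
Let $B'$ be the set returned by \textsc{Refine}$(B,\rho,K)$, where $K=2^\kappa$.
\begin{enumerate}
\item[(a)] $P[\Delta(B')>\rho]\le5k/K$.
\item[(b)] The expected sum of $\Delta(a)$ over all pulls of the call is $\lesssim nL\kappa^5\rho^{-2}\bigl(\Delta(B)+\rho+1/K\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first examine the screening loop. Fix an arm $a$ that is present at level $h$, and let $e$ be the largest error in $B\cup\{a\}$ at that level. By Lemma~\ref{lem:conc},
\[
P[e>\gamma_h]\le\tfrac12(K+1)(2^hK)^{-6},\qquad \E e\le\gamma_h .
\]
If $\ell(B,a)\le\rho$ and $e\le\gamma_h$, then $a$ is kept. Summing over the levels gives
\begin{equation}\label{eq:keep}
P[a\text{ is removed}]\le1/K\qquad\text{whenever }\ell(B,a)\le\rho .
\end{equation}
If $a$ is kept at level $h$, then $\ell(B,a)\le3\gamma_h+2e$. Together with \eqref{eq:tri}, this shows that every arm satisfies
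\begin{equation}\label{eq:cheap}
\E\bigl[\Delta(a)\mathbf 1[a\in S\text{ after level }h]\bigr]\le\Delta(B)+5\gamma_h .
\end{equation}

(a) Consider five events, of which the last four refer to the final evaluation in \textsc{Estimate}:
\begin{enumerate}
\item some PO arm $a$ with $\ell(B,a)\le\rho$ is removed;
\item some PO arm in $S$ is not clean;
\item some witness is not clean;
\item there is a spurious abort;
\item for some $b\in B$, all $2\kappa$ climbs are unlucky.
\end{enumerate}
By \eqref{eq:keep} and Lemmas~\ref{lem:est} and~\ref{lem:rules}, their probabilities are at most $k/K$, $k/K$, $1/K$, $k/K$ and $|B|4^{-\kappa}\le1/K$. Assume that none occurs.

Let $u\in U$ be a witness. As $u$ and the arms of $B$ are clean,
\[
\ell(B,p(u))\le\ell(B,u)\le\lambda+2r=\rho .
\]
Hence $p(u)$ belongs to $S$ and is clean, and so $p(u)\in\Gamma_1(u)$. Applied to $u^\circ$, this shows that an abort would be spurious, so there is none. The same conclusion applies to every pivot.

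For each $b\in B$, some climb is not unlucky. If $u$ is its pivot, then its endpoint lies in $\Gamma_\kappa(p(u))$. At most $2\kappa-1$ climbs follow, so
\[
\ell_z(p(u),b')\le2r\kappa+(2\kappa-1)\,2r(\kappa+1)\le\lambda .
\]
Both $p(u)$ and $b'$ are clean. Therefore $\Delta(b')\le\ell(p(u),b')\le\lambda+2r=\rho$.

(b) A round at level $h$ has expected cost at most $n(\Delta(B)+10\gamma_h)$. At the first level this holds because $\gamma_h>\frac12$, and at later levels it follows from \eqref{eq:cheap}. Level $h$ has $\lesssim(L+\kappa+h)4^{-h}\rho^{-2}$ rounds. So the loop costs $\lesssim n(L+\kappa)\rho^{-2}(\Delta(B)+\rho)$.

In \textsc{Estimate}, we have $s=s(r,K)\lesssim L\kappa^5\rho^{-2}$. By \eqref{eq:cheap}, the first $s$ rounds cost at most $ns(\Delta(B)+5\rho)$ in expectation. The resampling rounds cost at most $(K+1)ns/K^2\le2ns/K$.
\end{proof}

Part (b) explains why no factor $\log T$ is needed. Once $\Delta(B)$ is small, the arms that must be examined closely are cheap to pull, so higher confidence can be bought at little cost.

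\begin{theorem}\label{thm:adj}
Let $\bar k=\max\{k,g\}$. The cumulative adjustment-regret of Algorithm~\ref{alg:main} satisfies
\[
\Adj\lesssim\frac{nL}{\eps^2}\log^{10}(2\bar k)+\sqrt{nL\bar kT}\,\log^6(2\bar k/\eps).
\]
In particular, if $g=1$ and $T\ge k^3nL$, then $\Adj\lesssim T^{2/3}(nL)^{1/3}\log^{10}(2k)$.
\end{theorem}

\begin{proof}
Attempt $i$ makes at most $4n\,s(r_i,2^i)$ pulls. By \eqref{eq:si}, the covering phase costs $\lesssim nL(i^*)^6/\eps^2$.

Condition on the covering phase, which ends almost surely by Lemma~\ref{lem:size}. Since $m\ge2g$ and $\eps\le1$, we have $mT/(nL)\ge2$. Hence $J\ge1$ and
\begin{equation}\label{eq:J}
\sqrt{mT/(nL)}\le2^J\le2\sqrt{mT/(nL)} .
\end{equation}
Put $\kappa_j=\log K_j=2(i^*+j)$ and
\[
\delta_j=2^{-j}+\min\Bigl\{1,\frac{5k}{m4^j}\Bigr\}\le2^{-j}\bigl(1+\sqrt{5k/m}\bigr).
\]
We have $\E\Delta(B_j)\le\delta_j$ for $0\le j\le J$. This is trivial for $j=0$, and otherwise it follows from Lemma~\ref{lem:refine}(a) and $K_j\ge m4^j$. Also, $\delta_{j-1}\le4\delta_j$, both $\rho_j$ and $1/K_j$ are at most $\delta_j$, and $\rho_j^{-2}\le j^4/\eps^2+4^j$. By Lemma~\ref{lem:refine}(b), the refinement phase costs at most a constant times the sum of
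\[
\text{Term 1}=\frac{nL}{\eps^2}\sum_{j=1}^J\kappa_j^5j^4\delta_j
\qquad\text{and}\qquad
\text{Term 2}=nL\sum_{j=1}^J\kappa_j^54^j\delta_j .
\]
Since $\delta_j\lesssim\min\{1,k2^{-j}\}$, splitting the first sum at $j=\log(2k)$ gives
\[
\text{Term 1}\lesssim nL\eps^{-2}\,(i^*+\log(2k))^{10}.
\]
By the displayed bound on $\delta_j$ and \eqref{eq:J},
\[
\text{Term 2}\lesssim nL\kappa_J^5\,2^J\bigl(1+\sqrt{k/m}\bigr)\lesssim\kappa_J^5\sqrt{nL(m+k)T}.
\]
The exploitation phase costs at most $Tm\delta_J\lesssim\sqrt{nL(m+k)T}$, again by \eqref{eq:J}.

It remains to average over the covering phase. Let $G=(i^*-\lceil\log(4\bar k)\rceil)_+$. Lemma~\ref{lem:size} gives $P[G>t]\le2^{-t}$ for integers $t\ge0$, so $\E[(1+G)^{10}2^{G/2}]\lesssim1$. Using $T/(nL)\le\eps^{-3}$, we have
\[
i^*\lesssim(1+G)\log(2\bar k),\qquad m\lesssim(1+G)2^G\,\bar k\log(2\bar k),\qquad \kappa_J\lesssim(1+G)\log(2\bar k/\eps).
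\]
Substituting these bounds and taking expectations proves the first claim.

For the second claim, we use
\begin{equation}\label{eq:logs}
\log(2xy)\le\log(2x)\log(2y)\qquad(x,y\ge1).
\end{equation}
If $g=1$, then $nL/\eps^2=\eps T$ and $\sqrt{nLkT}=\eps T\sqrt{k\eps}$. If also $T\ge k^3nL$, then $k\eps\le1$. Taking $x=k^2$ and $y=1/(k\eps)$ in \eqref{eq:logs} gives $\sqrt{k\eps}\log^6(2k/\eps)\lesssim\log^6(2k)$.
\end{proof}

\begin{theorem}\label{thm:main}
With $g=1$, Algorithm~\ref{alg:main} has regret
\[
R\lesssim\min\bigl\{T,\ T^{2/3}(n\log D)^{1/3}\bigr\}
\]
on every instance. More generally, let $1\le k_0\le n$ and $g=\max\{1,k_0/\log^{12}(2k_0)\}$. Then, on every instance with $k\ge k_0$,
\[
R\lesssim\min\Bigl\{T,\ T^{2/3}\Bigl(\frac{n\log D}{k_0}\Bigr)^{1/3}\log^4(2k_0)\Bigr\}.
\]
Both bounds also hold with $\Cov^+$ in place of $\Cov$.
\end{theorem}

\begin{proof}
The first statement is the case $k_0=1$ of the second. It suffices to show that $\Cov^+$ and $\Adj/k$ are $\lesssim\min\{1,\eps\}T$. If $\eps>1$, one arm is pulled in each round, and both are at most $T$.

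Let $\eps\le1$. Theorem~\ref{thm:cov} bounds $\Cov^+$. We have $g\le k_0\le k$, so $\bar k=k$. We also have $g\log^{12}(2k)\lesssim k$. This is clear if $g=1$, and otherwise it follows from \eqref{eq:logs} with $x=k_0$ and $y=k/k_0$. Since $nL=g\eps^3T$, Theorem~\ref{thm:adj} and \eqref{eq:logs} give
\[
\frac{\Adj}{k}\lesssim\eps T\Bigl(\frac gk\log^{10}(2k)+\sqrt{\frac gk}\,\log^6(2k)\cdot\sqrt\eps\,\log^6(2/\eps)\Bigr)\lesssim\eps T.\qedhere
\]
\end{proof}

The theorem also yields convergence to the Pareto front. Fix an instance. If the means of a set $A$ do not form exactly the Pareto front, then $\cov(A)+\sum_{a\in A}\Delta(a)>0$. There are finitely many such sets, so the expected fraction of rounds in which one of them is pulled tends to zero as $T\to\infty$.

\section{Lower Bounds}
The first bound shows that coverage can be obtained only by paying for adjustment. It matches Theorem~\ref{thm:main} up to an absolute constant for $k_0=1$, and up to $O(\log^4(2k_0))$ for every $k_0\le n/2$.

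\begin{theorem}\label{thm:lower}
Let $D\ge2$, $T\ge1$, $1\le k_0\le n/2$ and $0<\theta\le\frac12$. If an algorithm has $\Cov\le\theta T/8$ on all instances with $k_0+1$ PO arms, then on some instance with $k_0$ PO arms it has
\[
\Adj\ge\frac{n-k_0}{16}\min\Bigl\{T,\frac{\ln D}{\theta^2}\Bigr\}.
\]
Consequently, for every algorithm there is an instance with $k\in\{k_0,k_0+1\}$ on which
\[
R\ge\frac1{16}\min\Bigl\{T,\ T^{2/3}\Bigl(\frac{n\ln D}{2k_0}\Bigr)^{1/3}\Bigr\}.
\]
\end{theorem}

\begin{proof}
All coordinates are independent Bernoulli variables. In the base instance $P_0$, there are $k_0$ arms with mean $(\frac12,\dots,\frac12,1)$ and $n-k_0$ \emph{decoys} with mean $(\frac12,\dots,\frac12,0)$. Each decoy has $\Delta=1$. For a decoy $a$ and $d<D$, the instance $P_{a,d}$ raises $\mu_d(a)$ to $\frac12+\theta$, which makes $a$ an additional PO arm.

Fix a decoy $a$, and let $N_a$ be its number of pulls. Under $P_{a,d}$, objective $d$ shows that $\Cov\ge\theta\,\E[T-N_a]$. By the hypothesis and Markov's inequality, $P_{a,d}[N_a>T/2]\ge\frac34$. Let
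\[
M=\bigl\lfloor\min\{T/2,\ \ln D/(4\theta^2)\}\bigr\rfloor\qquad\text{and}\qquad \mathcal E=\{N_a>M\}.
\]
The event $\mathcal E$ is determined by the first $M$ rewards of $a$, the reward sequences of the other arms, and the randomness of the algorithm. Let $Z_d$ be the likelihood ratio of $P_{a,d}$ to $P_0$ for these data. Under $P_0$, the variables $Z_1,\dots,Z_{D-1}$ are independent, with mean $1$ and second moment $(1+4\theta^2)^M\le D$. Their average $Z$ thus has $\E_0Z^2\le2$. By the Cauchy--Schwarz inequality,
\[
\tfrac34\le\E_0[Z\mathbf 1_{\mathcal E}]\le\sqrt{2P_0[\mathcal E]} .
\]
Hence $P_0[\mathcal E]\ge\frac14$, and $\E_0N_a\ge(M+1)/4\ge\frac1{16}\min\{T,\ln D/\theta^2\}$. Summing over the decoys proves the first claim.

For the second, let $q=(n-k_0)/k_0\ge\max\{1,n/(2k_0)\}$, let $v=\min\{1,(q\ln D/T)^{1/3}\}$, and take $\theta=v/2$. Either $\Cov>vT/16$ on some instance with $k_0+1$ PO arms, or the base instance has $\Adj/k_0\ge\frac q{16}\min\{T,\ln D/v^2\}\ge vT/16$.
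\end{proof}

The regret for EPO arms is defined in \cite{DM} by replacing $\A^*$ with the set of EPO arms in $\Cov$, $\Delta$ and $k$. This variant is harder by a polynomial factor in $n$.

\begin{theorem}\label{thm:epo}
Let $D=2$, $n\ge4$ and $T\ge n^8$. For every algorithm, there is an instance on which the regret for EPO arms is $\Omega((nT)^{2/3})$.
\end{theorem}

\begin{proof}
Let $h=n-1$ and $\eta=\frac14(h^4T)^{-1/3}$, so that $\eta h^2\le\frac14$. The function
\[
f(x)=\tfrac34-\tfrac x2+\eta h^2x(1-x)
\]
is strictly concave on $[0,1]$, with slope in $[-\frac34,-\frac14]$. Number the arms $0,\dots,h$, and call $1,\dots,h-1$ \emph{interior}. In instance $\sigma\in\{0,1\}$, arm $i$ has mean $(i/h,f(i/h))$, except that the second objective is \emph{lowered} by $2\eta$ for the interior arms of parity $\sigma$. The first objective is deterministic. The second is Bernoulli, and its mean lies in $[\frac14,\frac34]$ because $2\eta\le1/(4h)$.

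An arm that is not lowered uniquely maximizes the positive linear functional given by its tangent to $f$, so it is an EPO arm. The value $f(i/h)$ exceeds the average of its two neighboring values by exactly $\eta$. Hence a lowered arm is dominated by the average of its neighbors and is not an EPO arm. It falls short of each EPO arm to its right by at least $1/h$ in the first objective, and of each EPO arm to its left by at least $1/(4h)$ in the second. Its adjustment is therefore at least $1/(4h)$.

In instance $0$, consider the score $\mu_1/2+\mu_2$. It is maximized by an EPO arm, and it equals $\frac34$ at arms $0$ and $h$. Some arm within distance $1$ of $h/2$ is not lowered. So the maximum is $\frac34+\beta$, where $\beta\ge\eta(h^2/4-1)\ge\eta h^2/8$. Let $X$ be the number of rounds without an interior pull. Coverage of the maximizer implies $\frac32\Cov\ge\beta\,\E_0X$. If $\Cov\ge\beta T/12$, then the regret is at least $(hT)^{2/3}/384$ and we are done. Otherwise $\E_0X\le T/8$, and with probability at least $\frac34$ there are at least $T/2$ interior pulls.

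Let $M=\lfloor1/(176\eta^2)\rfloor=\lfloor(h^4T)^{2/3}/11\rfloor$. Since $T\ge n^8$, we have $1\le M\le T/2$. Order the interior pulls by round, and by index within a round. Let $N_\sigma$ count the pulls of parity $\sigma$ among the first $M$ of them, or among all of them if there are fewer. Then $\E_0[N_0+N_1]\ge3M/4$.

Arms $0$ and $h$ have the same laws in both instances. An interior pull contributes Kullback--Leibler divergence at most $(2\eta)^2/(3/16)\le22\eta^2$. By the chain rule, the divergence between the two laws of $(N_0,N_1)$ is at most $22M\eta^2\le\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$. Therefore
\[
\E_0N_0+\E_1N_1\ge\E_0[N_0+N_1]-M/4\ge M/2 .
\]
In one of the two instances, lowered arms thus receive at least $M/4$ pulls in expectation. There are at most $n$ EPO arms, so the regret is at least $M/(16hn)=\Omega((nT)^{2/3})$.
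\end{proof}

At $T=n^8$, this lower bound exceeds $T^{2/3}(n\log T)^{1/3}$ by a factor of order $(n/\log n)^{1/3}$. So no algorithm attains the rate stated for EPO arms in \cite[Theorem 4]{DM}.

\section{Conclusion}
Under the coverage and adjustment metric, the minimax regret of stochastic MO-MAB is $\Theta(\min\{T,T^{2/3}(n\log D)^{1/3}\})$, and a polynomial-time algorithm attains it. The algorithm resamples only the arms on which its decisions rely, and it moves a small cover toward the front without deciding which arms are Pareto-optimal.

Our results are theoretical. The absolute constants in the upper bounds are large, and we have not optimized them or the powers of $\log k$. It remains open whether the factor $\log^4(2k_0)$ in Theorem~\ref{thm:main} can be removed. For EPO arms we have proved only a lower bound, and the optimal rate in that setting is also open.

\end{document}
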